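\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Test}{\textbf{Test}}
\newcommand{\Peel}{\textbf{Peel}}
\newcommand{\Spectral}{\textbf{Spectral}}

\title{Exact dictionary learning with fewer samples,\\ below and above square-root sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

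\begin{abstract}
In noiseless {\em complete dictionary learning} one is given $Y=AX$, where $A\in\R^{n\times n}$ is an unknown invertible matrix and $X\in\R^{n\times p}$ is an unknown random matrix with an expected $s$ nonzero subgaussian entries per column. The task is to recover $A$ and $X$ exactly, up to permutation and scaling. B{\l}asiok and Nelson, and independently Adamczak, proved that a variant of the ER-SpUD algorithm does this from $O(n\log n)$ samples when $1\lesssim s\lesssim\sqrt n$.

We improve both the number of samples and the range of sparsity. For $s\le c\sqrt n$ we give a polynomial-time algorithm that uses $O(n+(n/s)\log n)$ samples. This is information-theoretically optimal for every such $s$, and it is $O(n)$ once $s\ge\log n$. For $c\sqrt n<s\le cn$ we give a polynomial-time algorithm that uses $O(s^2+n\,\mathrm{polylog}\,n)$ samples. Neither bound depends on the condition number of $A$.
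\end{abstract}

\section{Introduction}

A {\em dictionary} is a matrix $A$ whose columns, the {\em atoms}, represent a family of signals sparsely. Dictionary learning asks us to find $A$ from samples $y_j=Ax_j$ when the sparse vectors $x_j$ are also unknown. In matrix form, we observe
\[ Y=AX,\qquad A\in\R^{n\times n},\quad X\in\R^{n\times p}. \]
Here $A$ is an arbitrary invertible matrix. To {\em recover} $(A,X)$ is to output both matrices exactly, up to permuting and rescaling the columns of $A$ and the rows of $X$.

We use the {\em Bernoulli-subgaussian model} $X_{ij}=\chi_{ij}g_{ij}$, in which all the variables are independent. Each $\chi_{ij}\in\{0,1\}$ has mean $\theta$, and the $g_{ij}$ are copies of a symmetric variable $g$ with
\[ \P(g=0)=0,\qquad \E g^2=1,\qquad \E e^{\lambda g}\le e^{K^2\lambda^2/2}\quad(\lambda\in\R). \]
The first two conditions are normalizations: the model of \cite{SWW12} takes this form after moving any mass of $g$ at zero into $\chi$ and rescaling. The {\em sparsity} is $s=\theta n$.

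Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $K$, and $n$ is assumed to exceed such a constant. We write $\mu=\E|g|$. By the Paley--Zygmund and Markov inequalities there is a constant $C_g$ with $\P(1/2\le g^2\le C_g)\gtrsim1$. In particular $\mu\gtrsim1$. Linear programs and eigendecompositions are counted as polynomial-time primitives.

\subsection{Prior work}

\begin{figure}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
ref & samples & sparsity & setting\\ \hline\hline
\cite{SWW12} & $O(n^2\log^2n)$ & $O(\sqrt n)$ & exact, any invertible $A$\\ \hline
\cite{BN16,Ada16} & $O(n\log n)$ & $O(\sqrt n)$ & exact, any invertible $A$\\ \hline
\cite{SQW17} & $\mathrm{poly}(n,\mathrm{cond}(A))$ & $O(n)$ & exact, gaussian $g$\\ \hline
\cite{BJS19} & $O(n^4\theta^{-2}\log^3n)$ & $O(n)$ & orthogonal $A$, gaussian $g$\\ \hline
\cite{SS17} & $\tO(n^3)$ & $O(n)$ & approximate, orthogonal $A$\\ \hline
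\cite{NW22} & up to $\tO(n^4)$ & $n/\mathrm{polylog}\,n$ & overcomplete RIP dictionaries\\ \hline
\cite{AY25} & $O(n^2)$ & $\Theta(n)$ & approximate (ICA)\\ \hline\hline
This work & $O(n+(n/s)\log n)$ & $O(\sqrt n)$ & exact, any invertible $A$\\ \hline
This work & $O(s^2+n\,\mathrm{polylog}\,n)$ & $O(n)$ & exact, any invertible $A$\\ \hline
\end{tabular}
\caption{Sample bounds for polynomial-time algorithms. Several of the cited results also cover models that are not treated here.}\label{fig:table}
\end{figure}

Spielman, Wang and Wright \cite{SWW12} introduced ER-SpUD, which finds the rows of $X$ by $\ell_1$ minimization. They proved that it succeeds for $1\lesssim s\lesssim\sqrt n$ with $O(n^2\log^2n)$ samples, and that it fails for $s\gtrsim\sqrt{n\log n}$. After progress by Luh and Vu \cite{LV15}, B{\l}asiok and Nelson \cite{BN16} showed that a variant succeeds with probability $1-\delta$ from $O(n\log(n/\delta))$ samples. Adamczak \cite{Ada16} independently obtained $O(n\log n)$, without assuming that $g$ is symmetric. The matching lower bound of \cite{SWW12} comes from zero rows of $X$, and it applies only to bounded $s$.

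Other methods reach beyond $s\approx\sqrt n$; see Figure~\ref{fig:table}. They include nonconvex optimization \cite{SQW17,BJS19} and tensor decomposition \cite{BKS15,SS17}. The spectral method of Novikov and White \cite{NW22} has a sample bound that grows from roughly $n$ at $s\approx\sqrt n$ to roughly $n^4$ near linear sparsity. The finite-sample guarantees in \cite{ZYL20,SXZ20} concern the global maximizers of nonconvex objectives.

For independent component analysis (ICA), Auddy and Yuan \cite{AY25} give an efficient approximate estimator from $O(n^2)$ samples. They assume that the standardized sources have bounded moments, which in our model means that $\theta$ is bounded below.

\paragraph{Our contribution:} We prove the following theorem.

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$, constants $c,C>0$, and a randomized polynomial-time algorithm with the following property. Let $A$ be invertible and $n^{-2}\le\theta\le c$, and put
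\[
p_*=\begin{cases} n+\theta^{-1}\log n & \text{if } s\le c\sqrt n,\\ s^2+n\log^{C_0}n & \text{if } s>c\sqrt n.\end{cases}
\]
If $t\ge1$ and $p\ge Ctp_*$, then the algorithm, given $Y$, $\theta$ and $K$, recovers $(A,X)$ with probability at least $1-n^{-t}$.
\end{theorem}

For the same failure probability, \cite{BN16} uses $O(tn\log n)$ samples. So the first case saves a factor of order $\min(s,\log n)$. For constant $t$ it is optimal at every sparsity in its range (Appendix~\ref{app:lower}).

The second case gives subquadratic sample complexity for every $s=o(n)$. At $s=\Theta(n)$ it matches the order of \cite{AY25}. We do not prove that this case is optimal, and the term $n\log^{C_0}n$ is probably not. For the related problem of one sparse vector planted in a random subspace, Mao and Wein \cite{MW21} show that $p\approx s^2$ is the threshold for low-degree algorithms, up to logarithmic factors.

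\subsection{Approach overview}

The algorithm keeps a list of {\em accepted} vectors in $\R^p$, which is initially empty. It divides the columns of $Y$ into disjoint groups of size $\Theta(p_*)$. On each group it runs \Peel\ if $s\le c\sqrt n$, and \Spectral\ otherwise (Figure~\ref{fig:alg}). A group is abandoned if some step is undefined. At the end, the accepted vectors form the rows of $X'$, and the algorithm returns $X'$ and $A'=YX'^T(X'X'^T)^{-1}$.

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\textwidth}\small
\Test$(r)$: Using all $p$ columns, minimize $\|w^TY\|_1$ subject to $r^Tw=1$ (do nothing if $r=0$). Accept $w^TY$ if it has at most $1.2\theta p$ nonzero entries and is not a multiple of an accepted vector.

\medskip\hrule\medskip
\Peel: Let $m=\lceil C_1(n+\theta^{-1}\log n)\rceil$. The group consists of two sets $I_1,I_2$ of $m$ columns each. Repeat the following $n$ times.
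\begin{enumerate}\itemsep0pt
\item For each accepted $v$, let $\hat a_v=\sum_{j\in I_1}\sgn(v_j)y_j\big/\sum_{j\in I_1}|v_j|$.
\item For $j\in I_2$, let $\tilde y_j=y_j-\sum_v v_j\hat a_v$.
\item Call \Test$(\tilde y_j+\tilde y_k)$ for all distinct $j,k\in I_2$.
\end{enumerate}

\hrule\medskip
\Spectral: Let $m=\lceil\eps^{-2}s^2+n\log^{C_0}n\rceil$, where $\eps$ is a small constant. The group consists of batch $0$, with $m$ columns, and batches $1$--$4$, each with $m$ pairs of columns $(y_j,y'_j)$.
\begin{enumerate}\itemsep0pt
\item From batch 0, form $\Sigma=\frac1{\theta m}\sum_j y_jy_j^T$. In batches 1--4, replace each column $y$ by $\Sigma^{-1/2}y$.
\item From batch 1, form $G_j=(y_jy_j^T-y'_jy_j'^T)/\sqrt{\theta m}$. Put $f(y)=(y^TG_jy)_{j\le m}$ and $G_\beta=\sum_j\beta_jG_j$.
\item From batch 2, form the matrix $T$ with columns $(f(y_j)-f(y'_j))/\sqrt{\theta m}$. Let $\Pi$ be the projection onto its top $n$ left singular vectors.
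\item Call each pair $(y,y')$ of batch 3 a {\em seed}. For each seed put $\beta=\Pi(f(y)-f(y'))$ and, summing over batch 4, form
\[ D=\frac1{\theta m}\sum_j\Big[(y_j^TG_\beta y_j-y_j'^TG_\beta y'_j)\,y_jy_j^T-(y_j^TG_\beta y'_j)(y_jy_j'^T+y'_jy_j^T)\Big]. \]
Let $P$ be the projection onto the eigenvectors of $D$ with eigenvalue at least $\sqrt\eps$ in absolute value.
\item Repeat $n^3$ times: draw $k=\lceil1.5\log n/\log(1/\theta)\rceil$ seeds uniformly with replacement, take a top eigenvector $u$ of the average of their projections $P$, and call \Test$(\Sigma^{1/2}u)$.
\end{enumerate}
\end{minipage}}
\caption{The three subroutines. \Test\ always uses the original matrix $Y$.}\label{fig:alg}
\end{figure}

The linear program in \Test\ is the one from \cite{SWW12}. With $z=A^Tw$ and $b=A^{-1}r$ it becomes
\begin{equation}\label{eq:lp}
\min\|z^TX\|_1\quad\text{subject to}\quad b^Tz=1 .
\end{equation}
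The analyses in \cite{SWW12,BN16,Ada16} need $b$ to be sparse. We need only the following property, where $b_{-i}$ denotes $b$ with coordinate $i$ set to zero.

\begin{definition}
A vector $b$ is {\em $i$-peaked} if $b_i\ne0$, $\|b_{-i}\|_\infty\le\frac23|b_i|$ and $\theta\|b_{-i}\|_2^2\le10^{-3}b_i^2$.
\end{definition}

We show that \eqref{eq:lp} returns row $i$ for all $i$-peaked $b$ at once, as soon as $p\gtrsim n+\theta^{-1}\log n$. The logarithm is saved by measuring the fluctuations of $\|z^TX\|_1$ against its own mean instead of against $\|z\|_1$. What remains is to produce peaked vectors.

With so few samples, sums of two columns may not be enough, because every column that uses atom $i$ may have a much larger coefficient elsewhere. \Peel\ approximately subtracts the atoms that have already been found. Then we need only {\em some} remaining atom to stand out among the remaining ones.

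For larger $s$, \Spectral\ starts from the identity
\[ \ip{x,x'}^2=\sum_l x_l^2x_l'^2+\sum_{l\ne l'}x_lx_{l'}x'_lx'_{l'} . \]
Let $x$ and $x'$ each range over $m$ samples. After centering, the first sum gives a matrix of rank $n$ with singular values of order $\theta m$. The second gives a matrix of norm about $\theta s\sqrt m$. So the two separate when $m\gtrsim s^2$, and $\Pi$ discards most of the second. With these denoised weights, $D$ is nearly diagonal in the basis of atoms, and it is large on the atoms that the seed uses. Averaging over seeds that share an atom isolates that atom.

The analysis rests on four conditions. The first two concern all of $X$, and the last two concern one group.
\begin{itemize}
\item[\bf(P0)] Every row of $X$ has between $1$ and $1.2\theta p$ nonzero entries, and $\|z^TX\|_0>1.2\theta p$ whenever $\|z\|_0\ge2$.
\item[\bf(P1)] For every $i$ and every $i$-peaked $b$, the unique solution of \eqref{eq:lp} is $e_i/b_i$.
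\item[\bf(P2)] Let $U,U'$ be the submatrices of $X$ on the columns $I_1,I_2$. The rows $U_l$ of $U$ are nonzero. Put $\hat e_l=U\sgn(U_l)^T/\|U_l\|_1$. For every nonempty $J\subseteq[n]$ there are $i\in J$ and a sum $b$ of two distinct columns of $U'$ such that $b-\sum_{l\notin J}b_l\hat e_l$ is $i$-peaked.
\item[\bf(P3)] For every $i$, \Spectral\ calls \Test$(r)$ for some $r$ such that $A^{-1}r$ is $i$-peaked.
\end{itemize}

\begin{theorem}\label{thm:correct}
Suppose that {\bf(P0)} and {\bf(P1)} hold, and that some group satisfies {\bf(P2)} (when \Peel\ is used) or {\bf(P3)} (when \Spectral\ is used). Then the algorithm recovers $(A,X)$.
\end{theorem}

\subsection{Related techniques}

Trying all pairs of columns, and analyzing them through a quantile of the entries, comes from \cite{BN16,Ada16}. Adamczak \cite{Ada16} applied symmetrization and contraction to the process $\|z^TX\|_1$; we apply them on a different index set. Rounding an approximate solution by \eqref{eq:lp} was used for planted sparse vectors in \cite{BKS14} and for dictionaries in \cite{SQW17}.

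The closest predecessor of \Spectral\ is \cite{NW22}, which forms covariance matrices weighted by squared correlations with a seed and then intersects their top eigenspaces. Weighted covariance matrices also appear in \cite{HSSS16,MW21}. Low-rank truncation of a fourth-order matrix is used in \cite{SS17}, and the correction term in $D$ is the usual fourth cumulant correction from ICA. The new step is to denoise the weights by $\Pi$, and to show that this already works with $O(s^2)$ samples.

\section{Sufficient conditions for successful recovery}\label{sec:conditions}

Throughout, $x$ denotes a random column of $X$, and $\|\cdot\|$ is the Euclidean or operator norm. For a set $J$, the vector $b_J$ is $b$ with the coordinates outside $J$ set to zero.

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
By {\bf(P0)}, $X$ has rank $n$ and only nonzero multiples of its rows can be accepted. By {\bf(P1)}, a call \Test$(r)$ with $A^{-1}r$ being $i$-peaked leaves a multiple of row $i$ in the list. So {\bf(P3)} implies that all rows are found.

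Now consider a round of \Peel\ that starts with a nonempty set $J$ of missing rows. If $v$ is a nonzero multiple of row $l$, then $v_j\hat a_v=X_{lj}A\hat e_l$. Hence $A^{-1}(\tilde y_j+\tilde y_k)=b-\sum_{l\notin J}b_l\hat e_l$, where $b=x_j+x_k$. By {\bf(P2)} the round finds a new row, so $n$ rounds find them all.

In both cases $X'=MX$ for a scaled permutation matrix $M$, and therefore $A'=AM^{-1}$.
\end{proof}

Define the norm $\nu(z)=\E|z^Tx|$. We use the following lower bound for it twice.

\begin{lemma}\label{lem:dual}
If $\|u\|_\infty\le0.8$ and $\theta\|u\|^2\le1/500$, then $\nu(z)\ge0.95\,\mu\theta\,|u^Tz|$ for all $z$.
\end{lemma}
\begin{proof}
By symmetry, $\nu(z)$ depends only on the numbers $|z_l|$. So we may assume that $z$ and $u$ are nonnegative. Let $\phi$ clip a real number to $[-1,1]$, and put $S=\sum_lu_l\sgn(x_l)$ and $S_l=S-u_l\sgn(x_l)$. Then
\[ \E\,x_l\phi(S)=\tfrac12\mu\theta\,\E[\phi(S_l+u_l)-\phi(S_l-u_l)]\ge\mu\theta u_l\,\P(|S_l|\le0.2)\ge0.95\,\mu\theta u_l , \]
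where the last step is Chebyshev's inequality. Now use $\nu(z)\ge\E\,(z^Tx)\phi(S)$.
\end{proof}

The next proof uses Theorem~\ref{thm:process}, proved in Section~\ref{sec:process}, which says that $\|z^TX\|_1$ is close to $p\,\nu(z)$ for all $z$. The standard inequalities we use are stated in Section~\ref{sec:background}.

\begin{theorem}\label{thm:p0p1}
Let $n^{-2}\le\theta\le1/200$ and $\delta\in(0,1)$. If $p\ge C(n+\theta^{-1}\log(n/\delta))$ for a large enough constant $C$, then {\bf(P0)} and {\bf(P1)} hold with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $X_i$ be row $i$ of $X$, and let $\Omega_i$ be its support. By Bernstein's inequality, outside an event of probability $O(n)e^{-\Omega(\theta p)}$, every $i$ satisfies $1\le|\Omega_i|\le1.2\theta p$ and $\|X_i\|_1\le1.01\mu\theta p$.

\medskip\noindent{\em Condition {\bf(P0)}.}
For $k\ge2$, let $\pi_k$ be the infimum of $\P(z^Tx\ne0)$ over $\|z\|_0=k$. The event that $x$ has exactly one nonzero entry in the support of $z$ gives $\pi_k\ge k\theta(1-\theta)^{k-1}$. Flipping the sign of the first such entry gives $\pi_k\ge\frac12(1-(1-\theta)^k)$. The first bound for $k\le3$ and the second for $k\ge4$ show that $\pi_k\ge1.8\theta$. The second also shows that $\pi_k\ge\frac14\min(k\theta,1)$.

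Take $J\subseteq[n]$ with $|J|=k$ and $S\subseteq[p]$ with $|S|<k$. Let $z(J,S)$ be a vector with support exactly $J$ that is orthogonal to the columns indexed by $S$, if one exists. We choose it as a function of those columns only.

Given any $z$ with support $J$, consider the columns orthogonal to $z$. Their restrictions to $J$ span a space of dimension less than $k$; let $S$ index a basis. Then $z(J,S)$ exists and is orthogonal to all of these columns, so $\|z(J,S)^TX\|_0\le\|z^TX\|_0$. It therefore suffices to treat the vectors $z(J,S)$.

Given the columns in $S$, the number $\|z(J,S)^TX\|_0$ dominates a $\mathrm{Bin}(p-k,\pi_k)$ variable. Since $p-k\ge0.9p$, it is at most $1.2\theta p$ with probability $e^{-\Omega(\pi_kp)}$. There are at most $(ep/k)^{2k}$ pairs $(J,S)$. For large $C$, the quantity $k\log(ep/k)$ is an arbitrarily small multiple of $\pi_kp$. For $k\theta\ge1$ this holds because $p\ge Cn$. For $k\theta<1$ it holds because $\log(ep)\le\log(e\theta p)+2\log n$ and $\theta p\ge C\log n$. Summing over $k$, the failure probability is at most $ne^{-\Omega(\theta p)}$.

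\medskip\noindent{\em Condition {\bf(P1)}.}
Apply Theorem~\ref{thm:process} to $X$ with accuracy $0.01$ and failure probability $\delta/(4n)$. For each $i$, condition on row $i$ and apply it also to the submatrix with rows other than $i$ and columns outside $\Omega_i$. This submatrix has at least $0.99p$ columns. We obtain, for all $i$ and all $z$ with $z_i=0$,
\[ \sum_{j\notin\Omega_i}|z^Tx_j|-\sum_{j\in\Omega_i}|z^Tx_j|\ \ge\ (2\cdot0.99^2-1.01)\,p\,\nu(z)\ \ge\ 0.95\,p\,\nu(z). \]
Let $b$ be $i$-peaked, scaled so that $b_i=1$. Every feasible point of \eqref{eq:lp} has the form $z'=(1-b^Tz)e_i+z$ with $z_i=0$. Lemma~\ref{lem:dual} with $u=1.2\,b_{-i}$ gives $\nu(z)\ge1.14\,\mu\theta|b^Tz|$. By the triangle inequality on $\Omega_i$,
\[ \|z'^TX\|_1\ge\|X_i\|_1-1.01\mu\theta p\,|b^Tz|+0.95\,p\,\nu(z)\ge\|X_i\|_1+0.05\,p\,\nu(z). \]
Thus $z=0$ gives the unique minimizer. For large $C$ the failure probabilities sum to at most $\delta$.
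\end{proof}

Condition {\bf(P2)} involves exponentially many sets $J$. We bound the subtraction error in a way that does not depend on $J$, and we use a union bound over $J$ only to find the pair of columns.

\begin{lemma}\label{lem:p2}
If $n^{-2}\le\theta\le c/\sqrt n$, with $c$ small enough and $C_1$ large enough, then a given group satisfies {\bf(P2)} with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Implicit constants in this proof do not depend on $c$ or $C_1$. Note that $m\le n^3$ and $\theta(s+\log n)\le2c^2$.

\medskip\noindent{\em Norm bounds.}
With probability $1-O(n^{-2})$ all of the following hold:
\begin{itemize}\itemsep0pt
\item every entry of $U$ and $U'$ is $O(\sqrt{\log n})$;
\item $\|U_l\|_1=\Theta(\theta m)$ for all $l$;
\item every column $x$ of $U'$ has $\|x\|_1+\|x\|^2\lesssim s+\log n$;
\item $\|U\|+\|\sgn U\|\lesssim\sqrt{\theta m}$.
\end{itemize}
The first three follow from the subgaussian tail bound and Bernstein's inequality. For the last, take $q=2\lfloor\log n\rfloor$. Bernstein's inequality bounds the $L^q$ norm of the largest row or column length by $O(\sqrt{\theta m})$. Then apply Theorem~\ref{thm:seginer} and Markov's inequality.

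It follows that the matrix with columns $\hat e_l$ has norm $O(1)$. Let $J$ be any set, let $b$ be any sum of two columns of $U'$, and put $b'=b-\sum_{l\notin J}b_l\hat e_l$. Then
\begin{equation}\label{eq:l2}
\theta\|b'\|^2\lesssim\theta\|b\|^2\lesssim c^2 .
\end{equation}

\medskip\noindent{\em Coordinatewise error.}
Fix $a\in[n]$ and a column $x$ of $U'$. We have
\[ \sum_{l\ne a}|x_l|\,|(\hat e_l)_a|\le\frac{\Xi}{\min_l\|U_l\|_1},\qquad\text{where }\ \Xi=\sum_{l\ne a}\sum_j|x_l|\,|U_{aj}|\,\mathbf 1\{U_{lj}\ne0\}. \]
Under the norm bounds, the left side is at most $1/40$ whenever $\Xi\le c_1\theta m$, for a suitable constant $c_1$.

Condition only on $x$ and the row $U_a$, and suppose that they satisfy the bounds above. Then $\Xi$ is a sum of independent variables in $[0,O(\log n)]$, with mean $O(\theta(s+\log n)\cdot\theta m)$. By \eqref{eq:chernoff},
\[ \P(\Xi>c_1\theta m)\le\big(O(\theta(s+\log n))\big)^{\Omega(\theta m/\log n)} . \]
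If $s\le n^{1/4}$, the base is at most $n^{-1/3}$ and the exponent is $\Omega(C_1)$. Otherwise the base is at most $1/2$ and the exponent is at least $n^{1/5}$. In both cases the probability is at most $n^{-6}$, and we take a union bound over $a$ and $x$. Since $(\hat e_l)_l=1$, we obtain, for all $J$ and $b$ at once,
\begin{equation}\label{eq:linf}
\|b'-b_J\|_\infty\le1/20 .
\end{equation}

\medskip\noindent{\em Finding a pair.}
Fix $J$ of size $k\ge1$, and let
\[ \tau=\inf\{u\ge1/2:\ \P(|X_{11}|>u)\le1/(8k)\}. \]
Then $\P(|X_{11}|>\tau)\le1/(8k)$. Moreover, either $\tau=1/2$ or $\P(|X_{11}|\ge\tau)\ge1/(8k)$. So $\P(X_{11}\ge\tau)\ge\pi:=c_2\min(\theta,1/k)$ for a constant $c_2\le1/16$. Using independent auxiliary coins, {\em mark} some of the entries that are at least $\tau$, so that each entry is marked with probability exactly $\pi$.

Reveal the columns of $U'$ in order. Call a column {\em useful for $i\in J$} if its entry $i$ is marked and the following hold:
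\begin{enumerate}\itemsep0pt
\item no entry in $J\setminus\{i\}$ is marked;
\item no entry in $J\setminus\{i\}$ exceeds $\tau$ in absolute value;
\item it has at most $8s$ nonzero entries outside $i$;
\item outside $i$, its support avoids that of the first earlier column useful for $i$, if there is one.
\end{enumerate}
Given the earlier columns and the mark at $i$, each requirement fails with probability at most $1/8$. For the third this is Markov's inequality, and for the fourth it follows from $8s\theta\le8c^2\le1/8$. A column is useful for at most one $i$. So the number of useful columns dominates a $\mathrm{Bin}(m,k\pi/2)$ variable, whose mean is at least $2k$.

Hence there are more than $k$ useful columns, except with probability $e^{-mk\pi/16}$. We have $mk\pi\ge c_2C_1\min(k\log n,n)$ and $\binom nk\le e^{\min(k\log n,n)}$. So the union bound over all $J$ costs $O(n^{-2})$.

If there are more than $k$ useful columns, then some $i$ has two. Let $b$ be the sum of its first two. Then $b_i\ge2\tau$, and $|b_l|\le\tau$ for $l\in J\setminus\{i\}$. Since $\tau\ge1/2$, \eqref{eq:linf} gives $b'_i\ge1.9\tau$ and $\|b'_{-i}\|_\infty\le1.1\tau$. Together with \eqref{eq:l2}, this shows that $b'$ is $i$-peaked when $c$ is small.
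\end{proof}

The corresponding statement for \Spectral\ is proved in Section~\ref{sec:spectral}.

\begin{theorem}\label{thm:p3}
For suitable constants $C_0$ and $\eps$, and every small enough constant $c$, if $c/\sqrt n<\theta\le c$ then a given group satisfies {\bf(P3)} with probability $1-n^{-\omega(1)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C$, Theorem~\ref{thm:p0p1} applies with $\delta=n^{-t-1}$, and there are at least $t+1$ independent groups. By Lemma~\ref{lem:p2} or Theorem~\ref{thm:p3}, they all fail with probability at most $n^{-t-1}$. Now apply Theorem~\ref{thm:correct}.
\end{proof}

\section{Concentration background}\label{sec:background}

\subsection{Tail bounds}

Let $\xi_j$ be independent real variables with sum $S$. Bernstein's inequality \cite[Theorem 2.10]{BLM13} says that if $\sum_j\E|\xi_j|^k\le k!\,\sigma^2L^{k-2}/2$ for all $k\ge2$, then
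\[ \P\big(|S-\E S|>\sigma\sqrt{2u}+Lu\big)\le2e^{-u}. \]
For $N$ copies of $X_{11}$, $|X_{11}|$, $X_{11}^2$ or $\chi_{11}$, it applies with $\sigma^2\lesssim\theta N$ and $L\lesssim1$. If instead $\xi_j\in[0,L]$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\P(S\ge u)\le(e\,\E S/u)^{u/L}\qquad(u>0).
\end{equation}

\begin{fact}[Symmetrization and contraction {\cite[Lemma 6.3, Theorem 4.12]{LT91}}]\label{fact:contraction}
For independent symmetric random vectors $x_j$, a bounded set $\mathcal Z$ and $q\ge1$,
\[ \Big\|\sup_{z\in\mathcal Z}\Big|\sum_j\big(|z^Tx_j|-\E|z^Tx_j|\big)\Big|\Big\|_{L^q}\le4\Big\|\sup_{z\in\mathcal Z}\Big|\sum_jz^Tx_j\Big|\Big\|_{L^q}. \]
\end{fact}

\begin{fact}[Bonami's lemma {\cite[Chapter 9]{OD14}}]\label{fact:bonami}
A polynomial $h$ of degree at most $k$ in independent uniform signs satisfies $\E h^4\le9^k(\E h^2)^2$.
\end{fact}

\subsection{Random matrices}

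\begin{theorem}[Seginer {\cite[Theorem 1.1]{Seg00}}]\label{thm:seginer}
Let $U$ be an $n\times m$ matrix with i.i.d.\ centered entries, and let $M$ be the largest Euclidean length of a row or column. For even $q\le2\log\max(n,m)$ we have $(\E\|U\|^q)^{1/q}\lesssim(\E M^q)^{1/q}$.
\end{theorem}

\begin{theorem}\label{thm:matrix}
Let $S$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R$. Put $\sigma^2=\|\E S^2\|$ and $v^2=\sup_{\|M\|_F=1}\E\ip{S,M}^2$. For $u\ge0$, each of the following holds with probability at least $1-2de^{-u}$:
\begin{align*}
\|S\|&\lesssim\sigma\sqrt u+Ru,\\
\|S\|&\lesssim\sigma+\sqrt{v\sigma}\,(\log d)^{3/4}+v\sqrt u+R^{1/3}\sigma^{2/3}u^{2/3}+Ru .
\end{align*}
\end{theorem}

The first bound is the matrix Bernstein inequality \cite{Tro12}. The second is due to Brailovskaya and van Handel \cite[Section 2.3.2]{BvH24}, who build on \cite{BBvH23}. We have inserted their bounds $\|S_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$. The second bound is the reason that no logarithm multiplies $s^2$ in Theorem~\ref{thm:main}.

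We say that an event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in all parameters. Polynomially many such events hold simultaneously w.o.p. The notation $\tO$ hides a fixed power of $\log n$ that does not depend on $C_0$.

\begin{corollary}\label{cor:matrix}
Let $Z_j$ be independent rectangular random matrices. Suppose that their number, dimensions and norms are always at most $\mathrm{poly}(n)$, and that $\|Z_j\|\le R$ w.o.p., where $R\ge1/\mathrm{poly}(n)$. Let
\[ \sigma^2\ge\max\Big(\Big\|\sum_j\E Z_jZ_j^T\Big\|,\Big\|\sum_j\E Z_j^TZ_j\Big\|\Big),\qquad v^2\ge\sup_{\|M\|_F=1}\sum_j\E\ip{Z_j,M}^2 . \]
Then w.o.p.\ the norm of $\sum_j(Z_j-\E Z_j)$ is both $\tO(\sigma+R)$ and $O(\sigma)+\tO(v+R)$.
\end{corollary}
\begin{proof}
Replace $Z_j$ by $Z_j\mathbf 1\{\|Z_j\|\le R\}$. W.o.p.\ this changes no summand, and it changes the means by $n^{-\omega(1)}$. Neither this truncation nor centering increases the second moments above. Apply Theorem~\ref{thm:matrix} to the symmetric dilations with $u=\log^2n$, and use the AM--GM inequality.
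\end{proof}

\section{Proof of the stochastic process bound}\label{sec:process}

The following theorem replaces the requirement $p\gtrsim\eta^{-2}n\log(n/\delta)$ in the stochastic process bound of \cite{BN16}.

\begin{theorem}\label{thm:process}
Let $\theta,\eta,\delta\in(0,1)$. If $p\ge C\eta^{-2}(n+\theta^{-1}\log(n/\delta))$, then with probability at least $1-\delta$,
\[ \big|\|z^TX\|_1-p\,\nu(z)\big|\le\eta\,p\,\nu(z)\qquad\text{for all }z\in\R^n . \]
\end{theorem}
\begin{proof}
Let $\Delta$ be the supremum of the left side over $\nu(z)\le1$. Put $q=\log(n/\delta)$ and $S=\sum_jx_j$. By homogeneity, Lemma~\ref{lem:dual} gives
\[ \sup_{\nu(z)\le1}|z^TS|\lesssim\theta^{-1}\|S\|_\infty+\theta^{-1/2}\|S\| . \]
By Bernstein's inequality, each coordinate of $S$ has $L^q$ norm $O(\sqrt{\theta pq}+q)$. The same bound holds for $\|S\|_\infty$, because $n^{1/q}\le e$.

To bound $\|S\|$, let $N_l=\sum_j\chi_{lj}\le p$. Given $\chi$, the coordinate $S_l$ is subgaussian with variance proxy $K^2N_l$. Hence
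\[ \E\exp\Big(\frac{S_l^2}{4K^2p}\Big)\le\E\Big(1-\frac{N_l}{2p}\Big)^{-1/2}\le\E e^{N_l/p}\le e^{2\theta}. \]
The coordinates are independent, so $\P\big(\|S\|^2>4K^2p(2\theta n+u)\big)\le e^{-u}$. Thus $\|S\|$ has $L^q$ norm $O(\sqrt{\theta pn}+\sqrt{pq})$. Fact~\ref{fact:contraction} now yields
\[ \|\Delta\|_{L^q}\lesssim\sqrt{pn}+\sqrt{pq/\theta}+q/\theta . \]
For large $C$ this gives $\|\Delta\|_{L^q}\le\eta p/e$. By Markov's inequality, $\P(\Delta>\eta p)\le e^{-q}\le\delta$.
\end{proof}

\section{Proof of the spectral guarantee}\label{sec:spectral}

In this section we prove Theorem~\ref{thm:p3}. Implicit constants do not depend on $\eps$ or $c$. We first choose $\eps$ small, and then $c\le\eps^2$ small in terms of $\eps$. We take $C_0\ge2$ so large that every term $\tO(\sqrt{n/m})$ below is $o(1)$. Recall that $s\le\eps\sqrt m$ and $s>c\sqrt n$.

W.o.p.\ all the $|g_{ij}|$ in the group are at most $\log n$. Condition on this event, and restore unit variance by a factor $1+o(1)$ that we absorb into $A$. The entries still follow our model, with $2K$ in place of $K$. So we may assume that $|g|\le2\log n$. The random quantities we estimate are then polynomially bounded. Events of probability $n^{-\omega(1)}$ contribute $n^{-\omega(1)}$ to their moments, and we omit these terms.

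For a matrix $F$, let $\diag F$ be its vector of diagonal entries, and let $F^0$ be $F$ with its diagonal set to zero. We write $\Diag(d)$ for the diagonal matrix with diagonal $d$, and $\circ$ for the entrywise product. Put $\kappa=\E g^4-3\theta$, so that $0.95\le\kappa\lesssim1$.

\subsection{Quadratic forms in sparse vectors}

For symmetric $F$, put $w_F(x)=x^TFx-\theta\tr F$. Expanding the products gives
\begin{align}
\E\,w_F(x)\,xx^T&=\kappa\theta\Diag(\diag F)+2\theta^2F,\label{eq:mean}\\
\E\,w_F(x)\,w_{F'}(x)&=\kappa\theta\ip{\diag F,\diag F'}+2\theta^2\ip{F,F'}.\label{eq:cov}
\end{align}

We also use standard decoupling. For a uniformly random set $S$ of coordinates, $x^TF^0x=4\,\E_S\,x_S^TFx_{S^c}$. Suppose that, for each fixed $S$, a matrix whose entries are such bilinear forms has norm at most $L\ge1/\mathrm{poly}(n)$ w.o.p. Then the corresponding matrix of quadratic forms has norm at most $5L$ w.o.p. Indeed, the excess of the former norm over $L$ has expectation $n^{-\omega(1)}$, so the claim follows from Jensen's and Markov's inequalities.

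The next two lemmas hold, with the same proofs, in dimension $2n$.

\begin{lemma}\label{lem:quad}
Let $h=\max_{l,k}|F_{lk}|$ and $\rho^2=\theta\|\diag F\|^2+\theta^2\|F\|_F^2+\theta\max_l\|Fe_l\|^2$. Then $\E w_F^2\lesssim\rho^2$ and $\|\E\,w_F^2\,xx^T\|\lesssim\theta(\rho^2+h^2)$. Moreover $|w_F|=\tO(\rho+h)$ w.o.p.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:cov}. For the second, fix $l$ and write
\[ w_F=w'+F_{ll}(x_l^2-\theta)+2x_l\sum_{k\ne l}F_{lk}x_k , \]
where $w'$ is the centered form in the other coordinates. This gives
\[ \E\,w_F^2x_l^2\lesssim\theta\rho^2+\theta h^2+\theta^2\|Fe_l\|^2\lesssim\theta(\rho^2+h^2). \]
Given the magnitudes $|x_l|$, the quantities $w_F$ and $\ip{u,x}$ have degrees at most $2$ and $1$ in the signs. By Cauchy--Schwarz and Fact~\ref{fact:bonami}, $\E\,w_F^2\ip{u,x}^2\le27\sum_lu_l^2\,\E\,w_F^2x_l^2$. This proves the second claim.

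For the third, scale so that $h=1$ and apply the first bound of Corollary~\ref{cor:matrix} repeatedly. The diagonal part of $w_F$ is $\tO(\sqrt\theta\|\diag F\|+h)$ w.o.p. For fixed $S$, the vector $u=Fx_{S^c}$ satisfies w.o.p.
\[ \|u\|=\tO\big(\sqrt\theta\|F\|_F+\max_l\|Fe_l\|\big),\qquad\|u\|_\infty=\tO\big(\sqrt\theta\max_l\|Fe_l\|+h\big). \]
Thus $\sqrt\theta\|u\|+\|u\|_\infty=\tO(\rho+h)$. Given such a $u$, we have $|x_S^Tu|=\tO(\rho+h)$ w.o.p. Decoupling completes the proof.
\end{proof}

Taking $F=I$ shows that $\|x\|^2\lesssim s$ w.o.p.

\begin{lemma}\label{lem:weighted}
Suppose that $\rho^2\lesssim\theta s$ and $h=\tO(1)$. For independent copies $x_1,\dots,x_m$ of $x$, w.o.p.
\[ \Big\|\frac1{\theta m}\sum_j\big(w_F(x_j)x_jx_j^T-\E\,w_F(x)xx^T\big)\Big\|\lesssim\eps . \]
\end{lemma}
\begin{proof}
Since $\theta s=s^2/n\le m/n$, Lemma~\ref{lem:quad} gives $|w_F|=\tO(\sqrt{m/n})$ w.o.p. Apply the second bound of Corollary~\ref{cor:matrix} to $Z_j=w_F(x_j)(x_jx_j^T-\theta I)/(\theta m)$. We may take $R=\tO(\sqrt{m/n}\cdot s/(\theta m))=\tO(\sqrt{n/m})$.

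By $(xx^T-\theta I)^2\preceq\|x\|^2xx^T+\theta^2I$ and Lemma~\ref{lem:quad}, we may take
\[ \sigma^2\lesssim\frac{s\theta(\rho^2+h^2)}{\theta^2m}\lesssim\frac{s^2}m+\tO\Big(\frac nm\Big)\lesssim\eps^2 . \]
For $\|M\|_F=1$, \eqref{eq:cov} gives $\E\ip{xx^T-\theta I,M}^2\lesssim\theta$. So $v^2=\tO\big(\frac mn\cdot\frac{\theta}{\theta^2m}\big)=\tO(1/s)$. Hence $\|\sum_j(Z_j-\E Z_j)\|\lesssim\eps$ w.o.p.

The remaining term is $\frac1m\sum_jw_F(x_j)I$. By the first bound of the corollary, its norm is $\tO(n^{-1/2})$ w.o.p.
\end{proof}

\begin{lemma}\label{lem:covariance}
Let $u_1,\dots,u_m$ be i.i.d.\ polynomially bounded vectors in $\R^n$, with $\|\E u_ju_j^T\|\lesssim\theta$ and with $\|u_j\|^2=\tO(s)$ w.o.p. Then w.o.p.\ $\frac1{\theta m}\sum_ju_ju_j^T$ is within $\tO(\sqrt{n/m})$ of its mean in operator norm.
\end{lemma}
\begin{proof}
Use the first bound of Corollary~\ref{cor:matrix}, with $R=\tO(n/m)$ and $\sigma^2\lesssim R$.
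\end{proof}

The next lemma controls the off-diagonal part of a family of quadratic forms. For matrices $F_j$ we write $F_\beta=\sum_j\beta_jF_j$.

\begin{lemma}\label{lem:hollow}
Let $F_j$ be polynomially many fixed symmetric $n\times n$ matrices with $\|\sum_jF_j^2\|\le a_1^2$. Suppose that for all unit $\beta$ we have $\|F_\beta\|_F\le a_2\lesssim\theta^{-1/2}$ and $\max_l\|F_\beta e_l\|\lesssim1$. Let $N_{jk}=x_k^TF_j^0x_k$, where $x_1,\dots,x_m$ are independent copies of $x$. Then w.o.p.
\[ \|N\|\lesssim a_1\sqrt{\theta s}+a_2\theta\sqrt m+\tO(\sqrt s). \]
\end{lemma}
\begin{proof}
Fix $S$ and condition on the vectors $u_k=(x_k)_{S^c}$. W.o.p.\ $\|u_k\|^2\lesssim s$ for all $k$, and Lemma~\ref{lem:covariance} gives $\|\sum_ku_ku_k^T\|\lesssim\theta m$. The decoupled matrix is a sum of independent centered matrices
\[ Z_{lk}=(x_k)_l\,h_{lk}e_k^T\quad(l\in S,\ k\le m),\qquad\text{where }\ h_{lk}=(e_l^TF_ju_k)_j . \]
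Since $\ip{\beta,h_{lk}}=e_l^TF_\beta u_k$, we have $\|h_{lk}\|\lesssim\sqrt s$. So we may take $R=\tO(\sqrt s)$.

The matrix $\sum_{l,k}\E Z_{lk}^TZ_{lk}$ is diagonal, with entries at most $\theta\sum_j\|F_ju_k\|^2\lesssim\theta sa_1^2$. For unit $\beta$,
\[ \sum_{l,k}\E\|Z_{lk}^T\beta\|^2\le\theta\sum_k\|F_\beta u_k\|^2\lesssim\theta^2ma_2^2 . \]
If $\|M\|_F=1$ and $M$ has columns $\beta^{(k)}$, then
\[ \sum_{l,k}\E\ip{Z_{lk},M}^2\le\theta\sum_k\|F_{\beta^{(k)}}u_k\|^2\lesssim\theta sa_2^2\lesssim s . \]
Apply the second bound of Corollary~\ref{cor:matrix}, and then decoupling.
\end{proof}

\subsection{The denoised weights}

We now follow the steps of \Spectral. At each step we condition on the earlier batches, and we assume that the conclusions already proved for them hold.

Whitening replaces $A$ by $B=\Sigma^{-1/2}A$. The matrix $Q=B^TB$ is the inverse of $\frac1{\theta m}\sum_jx_jx_j^T$, where the sum is over batch 0. By Lemma~\ref{lem:covariance}, w.o.p.\ $\Sigma$ is invertible and
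\begin{equation}\label{eq:white}
\|Q-I\|=\tO(\sqrt{n/m}) .
\end{equation}
For the pairs in batch 1, put $z_j=Qx_j$, $z'_j=Qx'_j$ and
\[ F_j=B^TG_jB=(z_jz_j^T-z'_jz_j'^T)/\sqrt{\theta m}. \]
Let $W$ be the $m\times n$ matrix with rows $\diag F_j$. Then $\ip{\beta,f(Bx)}=x^TF_\beta x$ and $\diag F_\beta=W^T\beta$. Put $\gamma=2\kappa+4\theta\ge1.9$.

\begin{lemma}\label{lem:features}
W.o.p.\ the following hold for all unit $\beta$ and all $l$:
\[ \text{(a) }\|W^TW-\gamma I\|=o(1),\quad\text{(b) }\Big\|\sum_jF_j^2\Big\|\lesssim s,\quad\text{(c) }\|F_\beta e_l\|\lesssim1,\quad\text{(d) }\|F_\beta\|_F\lesssim\frac\eps{\sqrt\theta}. \]
Consequently, for every $\beta\in\R^m$, the parameters of $F_\beta$ in Lemma~\ref{lem:quad} satisfy $\rho\lesssim\sqrt\theta\|\beta\|$ and $h\lesssim\|\beta\|$.
\end{lemma}
\begin{proof}
The vector $z=Qx$ has $\|z\|^2\lesssim s$ and $\|z\|_\infty=\tO(1)$ w.o.p.

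(a) By \eqref{eq:cov}, $\E W^TW=2\kappa(Q\circ Q)^2+4\theta\,(Q^2\circ Q^2)$. This is within $o(1)$ of $\gamma I$, by \eqref{eq:white} and Schur's inequality $\|M\circ M'\|\le\|M\|\|M'\|$. Now apply Lemma~\ref{lem:covariance} to the vectors $z_j\circ z_j-z'_j\circ z'_j$.

(b) We have $\theta mF_j^2\preceq2\|z_j\|^2z_jz_j^T+2\|z'_j\|^2z'_jz_j'^T$. Apply Lemma~\ref{lem:covariance} to the $z_j$ and to the $z'_j$.

(c) For all $u$ we have $\E\ip{u,x}^4\lesssim\theta\|u\|^4$. By Cauchy--Schwarz, $\|\E\ip{e_l,z}^2zz^T\|\lesssim\theta$. Lemma~\ref{lem:covariance} then shows that the matrix with columns $\ip{e_l,z_j}z_j/\sqrt{\theta m}$ has norm $O(1)$. The same holds for the $z'_j$. The vector $F_\beta e_l$ is the difference of these two matrices applied to $\beta$.

(d) Write $F_\beta=QMQ$ with $M=\sum_j\beta_j(x_jx_j^T-x'_jx_j'^T)/\sqrt{\theta m}$. Part (a) with $Q=I$ gives $\|\diag M\|\lesssim1$. For $M^0$, apply Lemma~\ref{lem:hollow} to an orthonormal basis of the symmetric matrices, for which $a_1^2=(n+1)/2$ and $a_2=1$. It gives, for all unit $\beta$,
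\[ \Big\|\sum_j\beta_j(x_jx_j^T)^0\Big\|_F\lesssim s+\theta\sqrt m+\tO(\sqrt s)\lesssim\eps\sqrt m , \]
and the same bound for the $x'_j$. Hence $\|M\|_F\lesssim1+\eps/\sqrt\theta\lesssim\eps/\sqrt\theta$.
\end{proof}

The projection $\Pi$ has rank only $n$, but it almost preserves the columns of $W$.

\begin{lemma}\label{lem:pca}
W.o.p.\ the matrix $H=W^T\Pi W$ satisfies $\|H-\gamma I\|\lesssim\eps^2$.
\end{lemma}
\begin{proof}
Splitting each $F_j$ into its diagonal and off-diagonal parts gives $T=WV+N$. Here $V$ has columns $(x_k\circ x_k-x'_k\circ x'_k)/\sqrt{\theta m}$, taken over batch 2. As in Lemma~\ref{lem:features}(a), $\|VV^T-\gamma I\|=o(1)$ w.o.p.

The matrix $\sqrt{\theta m}\,N$ is a difference of two matrices covered by Lemma~\ref{lem:hollow}, with $a_1\lesssim\sqrt s$ and $a_2\lesssim\eps/\sqrt\theta$. So w.o.p.
\[ \|N\|\lesssim s/\sqrt m+\eps+\tO(\sqrt{n/m})\lesssim\eps . \]
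Since $WV$ has rank at most $n$, we have $\|(I-\Pi)T\|\le\|N\|$. Therefore $\|(I-\Pi)WV\|\le2\|N\|$, and so $\|(I-\Pi)W\|\lesssim\eps$. The lemma follows from $H=W^TW-W^T(I-\Pi)W$.
\end{proof}

\subsection{From seeds to atoms}

For a seed $(Bx,Bx')$, put $\psi=f(Bx)-f(Bx')$, $\beta=\Pi\psi$ and $d=W^T\beta$. Let $\mathcal A_i$ be the event that $1/2\le x_i^2\le C_g$ and $x'_i=0$. Call the seed {\em $i$-good} if $\mathcal A_i$ holds, $d_i\ge1/2$ and $\|\beta\|^2\le C_2s$, where $C_2$ is a large constant. Call a coordinate $l$ {\em heavy} for the seed if $|d_l|>\eps$.

\begin{lemma}\label{lem:seeds}
W.o.p.\ the following hold. For every $i$, at least $\theta^{1.1}m$ seeds are $i$-good, and each $l\ne i$ is heavy for at most a $\theta^{0.9}$ fraction of them. For every seed, all entries of $F_\beta$ are $\tO(1)$.
\end{lemma}
\begin{proof}
Condition on values of $x_i,x'_i$ that satisfy $\mathcal A_i$, and write $\psi=x_i^2We_i+\zeta$. For any fixed $u$,
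\[ \ip{u,\zeta}=2x_i\,e_i^TF_ux_{-i}+\big(x_{-i}^TF_ux_{-i}-x_{-i}'^TF_ux'_{-i}\big). \]
By \eqref{eq:cov} and Lemma~\ref{lem:features}, $\E\ip{u,\zeta}^2\lesssim\theta\|u\|^2$. Since $\Pi$ has rank $n$, it follows that $\E\|\beta\|^2\lesssim1+\theta n\lesssim s$. Also
\[ d_l=x_i^2H_{li}+\ip{\Pi We_l,\zeta}, \]
where the last term has second moment $O(\theta)$. By Lemma~\ref{lem:pca}, the first term is at least $3/4$ for $l=i$. For $l\ne i$ it is at most $\eps/2$ in absolute value.

Markov's inequality now shows that, given $\mathcal A_i$, the seed is $i$-good with probability at least $1/2$. So $\P(i\text{-good})\gtrsim\theta$. It also shows that $\P(l\text{ heavy}\mid i\text{-good})\lesssim\theta/\eps^2$ for $l\ne i$. For small $c$, the first probability is at least $2\theta^{1.1}$ and the second is at most $\theta^{0.9}/4$. The seeds are independent, so by Chernoff's bound each of the claimed counts fails with probability $e^{-\Omega(\theta^2m)}$. This is $n^{-\omega(1)}$, since $\theta^2m\ge c^2\log^2n$.

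Finally, $(F_\beta)_{lk}=\ip{\Pi u,\psi}$ for $u=((F_j)_{lk})_j$, and $\|u\|\lesssim1$ by Lemma~\ref{lem:features}(c). This entry equals $w_{F_{\Pi u}}(x)-w_{F_{\Pi u}}(x')$. By Lemma~\ref{lem:quad} it is $\tO(1)$ w.o.p.
\end{proof}

Write $B=\mathcal OQ^{1/2}$ with $\mathcal O$ orthogonal. From now on we express $D$, $P$ and their eigenvectors in the basis formed by the columns of $\mathcal O$.

\begin{lemma}\label{lem:projection}
W.o.p.\ the following holds for every $i$ and every $i$-good seed. If $L$ is its set of heavy coordinates, then
\[ e_i^TPe_i\ge1-O(\eps),\qquad u^TPu\le\|u_L\|^2+O(\sqrt\eps)\quad\text{for all unit }u . \]
\end{lemma}
\begin{proof}
Put $F=F_\beta$. We have $D=Q^{1/2}D_0Q^{1/2}$, where $\theta D_0$ is the average over the pairs $(x,x')$ of batch 4 of
\[ (x^TFx-x'^TFx')\,xx^T-(x^TFx')(xx'^T+x'x^T). \]
By \eqref{eq:mean} and $\E(x^TFx')xx'^T=\theta^2F$, we get $\E D_0=\kappa\Diag(d)$.

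Both scalar weights are traceless quadratic forms in $\bar x=(x,x')\in\R^{2n}$. By Lemmas~\ref{lem:features} and~\ref{lem:seeds}, they have $\rho^2\lesssim\theta\|\beta\|^2\lesssim\theta s$ and $h=\tO(1)$. The matrices they multiply are blocks of $\bar x\bar x^T$. So Lemma~\ref{lem:weighted} gives $\|D_0-\kappa\Diag(d)\|\lesssim\eps$ w.o.p. Since $\|d\|_\infty=\tO(1)$, \eqref{eq:white} then gives
\[ \|D-\kappa\Diag(d)\|\lesssim\eps . \]

By the definition of $P$, we have $\|(I-P)D\|\le\sqrt\eps$, and $\|Pv\|\le\|Dv\|/\sqrt\eps$ for all $v$. The first inequality gives $\kappa d_i\|(I-P)e_i\|\lesssim\sqrt\eps$, which proves the first claim. The second gives $\|Pu_{L^c}\|\lesssim\sqrt\eps$. Hence $\|Pu\|\le\|u_L\|+O(\sqrt\eps)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p3}]
Fix data for which Lemmas~\ref{lem:seeds} and~\ref{lem:projection} hold, and fix $i$. Call a draw of $k$ seeds {\em successful} if all of them are $i$-good and no $l\ne i$ is heavy for more than $0.9k$ of them.

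By the choice of $k$, we have $cn^{-2}\le\theta^k\le n^{-1.5}$. All the seeds in a draw are $i$-good with probability at least $\theta^{1.1k}\ge2n^{-2.5}$. Given this, they are independent and uniform among the $i$-good seeds. The second requirement then fails with probability at most
\[ n\,2^k\theta^{0.81k}\le n\,\theta^{0.7k}\le n^{-0.05}\le1/2 . \]
So one of the $n^3$ draws is successful, except with probability $e^{-\sqrt n}$.

For a successful draw, let $\bar P$ be the average of the projections, and let $u$ be a unit top eigenvector of $\bar P$. By Lemma~\ref{lem:projection},
\[ 1-O(\eps)\le e_i^T\bar Pe_i\le u^T\bar Pu\le u_i^2+0.9(1-u_i^2)+O(\sqrt\eps). \]
Thus $1-u_i^2\lesssim\sqrt\eps$. The vector passed to \Test\ is $r=\Sigma^{1/2}\mathcal Ou$, and $A^{-1}r=Q^{-1/2}u$ is within $o(1)$ of $u$. For small $\eps$ it is $i$-peaked. A union bound over $i$ completes the proof.
\end{proof}

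\appendix

\section{Lower bound for the sample complexity}\label{app:lower}

We record the zero-row argument of \cite{SWW12} for general $\theta$. It shows that the first case of Theorem~\ref{thm:main} is optimal for constant $t$.

\begin{theorem}
Let $\theta,\delta\le1/2$. Suppose that an algorithm, with any running time, recovers every invertible $A$ with probability at least $1-\delta$. Then $p\ge\max\big(n,\frac1{2\theta}\log\frac n{2\delta}\big)$.
\end{theorem}
\begin{proof}
Draw $A$ with independent standard gaussian entries, and condition on $X$. Suppose that $u^TX=0$ for a unit vector $u$, and choose $i$ with $u_i\ne0$. Then $Y$ is a function of $A(I-uu^T)$, which is independent of $Au$. Given $A(I-uu^T)$, the column $Ae_i$ has a density. So almost surely it is parallel to no column of the output.

The success probability is therefore at most $\P(\operatorname{rank}X=n)$. This is zero if $p<n$. It is also at most the probability that $X$ has no zero row, which is
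\[ (1-(1-\theta)^p)^n\le\exp(-ne^{-2\theta p}). \]
Since $1-\delta\ge e^{-2\delta}$, we need $ne^{-2\theta p}\le2\delta$.
\end{proof}

\end{document}
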